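# A Short Proof of the Meta Regret Bounds for Strongly Adaptive Online Learning over Partial Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract** Wan, Tu and Zhang introduced SAOL-PI, a meta-algorithm whose regret on intervals with length in a prescribed range $[\tau_1,\tau_2]$ does not depend on the time horizon. Their analysis rests on a one-step inequality for the potential $\exp(R^2/(3C))$. The existing proof of that inequality, which goes back to Luo and Schapire, determines the sign of an infinite Taylor series by comparing two recursively defined arrays of coefficients. We replace this argument with a two-line calculation that uses $\cosh z\le e^{z^2/2}$ and Bernoulli's inequality. The result is a short, self-contained proof of both the general and the problem-dependent meta regret bound, with the algorithm, assumptions and constants unchanged.

**Keywords** online learning, strongly adaptive regret, AdaNormalHedge, potential function, simplified proof

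## 1 Introduction

In round $t$ of an online learning problem, a learner selects $\mathbf{x}_t$ from a convex set $\mathcal X$, observes a loss function $f_t$, and pays $f_t(\mathbf{x}_t)$. When the best decision changes over time, a natural performance measure is the strongly adaptive regret [2]

$$\mathrm{SAR}(T,\tau)=\max_{[q,q+\tau-1]\subseteq[1,T]}\ \sup_{\mathbf{x}\in\mathcal X}\ \sum_{t=q}^{q+\tau-1}\big(f_t(\mathbf{x}_t)-f_t(\mathbf{x})\big).\tag{1}$$

Wan, Tu and Zhang [1] studied the case in which only lengths $\tau\in[\tau_1,\tau_2]$ matter. Their algorithm, SAOL-PI, combines instances of a black-box learner. Their main theorem bounds the meta regret, which is the regret against one instance, on every subinterval of that instance's lifetime.

The difficult step is to control how much the potential $\Phi(R,C)=\exp(R^2/(3C))$ grows in one round. By convexity, it suffices to bound the average $M$ of $\Phi(R+1,C+1)$ and $\Phi(R-1,C+1)$. The existing proof locates the maximum of $M-\Phi$ as a function of $R$, using derivatives of every order. We instead compare $M$ with a *power* of $\Phi$. For $\varepsilon=1/(3C+3)$, we show that

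$$M\ \le\ e^{\varepsilon}\,\Phi^{1-\varepsilon}\ \le\ \Phi+\frac1{3C+2}.$$

Both inequalities follow directly from textbook facts, and the potential is never differentiated. Section 4 contains the whole proof of the main theorem and of its problem-dependent version. It quotes no result from the online learning literature.

## 2 Related Work

Daniely et al. [2] introduced strongly adaptive regret and controlled it by running black-box instances on dyadic intervals. Jun et al. [3] improved the meta regret to $O(\sqrt{\tau\log T})$ through coin betting [4]. Zhang et al. [5] obtained problem-dependent bounds by weighting the instances with AdaNormalHedge [6]. SAOL-PI [1] keeps only the dyadic scales needed for $[\tau_1,\tau_2]$. It uses a two-sided form of the AdaNormalHedge potential, with instantaneous regrets clipped as in [4].

The one-step inequality originates in Luo and Schapire's analysis of NormalHedge.DT [7, Lemmas 2–4]. It was extended to AdaNormalHedge in [6] and to the two-sided potential in [1]. These are the closest earlier proofs, and we know of no simpler one for these weights. Table 1 shows what our argument removes.

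**Table 1** Ingredients of the two proofs. Lemma numbers refer to [1].

| Step | Wan et al. [1], following [6, 7] | This work |
|---|---|---|
| Bound on $M-\Phi$ | Sign of a derivative (Lemma 7), found from three Taylor expansions, recursions for higher derivatives (Lemma 11) and a comparison of their coefficients (Lemma 12); the last two are quoted from [7] | Two lines, (14) and (15) |
| Reduction to increments $\pm1$ | Convexity on each side of zero, then two cases | One convex combination, (13) |
| Sum of the errors | Lemma 6, quoted from [8] | One integral, (10) |

Other potentials, such as those of coin betting [4] and Squint [9, 10], admit short analyses. They define different weights, so those analyses do not prove the theorems of [1]. The same applies to the recent self-concordance analysis of a NormalHedge variant [11].

Several ideas below are borrowed. Summing potentials and reducing to increments $\pm1$ by convexity are due to [6, 7]. Counting instances within one block and subtracting two prefix regrets are due to [1]. The conversion to a small-loss bound follows [6, 8]. The bound on $\cosh$ is the classical one from Hoeffding's inequality and the analysis of exponential weights. In a related spirit, McMahan and Orabona [12] treat potentials of this shape by comparing a random sign with a Gaussian variable. Our contribution is the estimate (14)–(15), which makes the series argument unnecessary.

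## 3 Main Results

We first recall the algorithm of [1] and then state the bounds to be proved.

### 3.1 Algorithms

**The Set of Intervals.** Given $1\le\tau_1\le\tau_2$, let $m=2^{\lceil\log_2\tau_1\rceil}$ and $n=2^{\lceil\log_2\tau_2\rceil}$, so that $\tau_1\le m\le n<2\tau_2$. Define

$$\mathcal I=\big\{[ih+1,(i+1)h]:\ i=0,1,2,\dots,\ \ h=m,2m,4m,\dots,n\big\}$$

and $\mathrm{Active}(t)=\{I\in\mathcal I:t\in I\}$. For each $I\in\mathcal I$, an instance of the black-box proposes a decision $\mathbf{x}_t^I\in\mathcal X$ in every round $t\in I$.

**The Weighting Method.** Write $[z]_+=\max(z,0)$. On the cone $|R|\le C$, define

$$\Phi(R,C)=\exp\Big(\frac{R^2}{3C}\Big),\qquad W(R,C)=\frac{\Phi(R+1,C+1)-\Phi(R-1,C+1)}2,\tag{2}$$

with $\Phi(0,0)=1$.

**Algorithm 1** SAOL-PI (Algorithm 2 of [1])

Start with $R_0^I=C_0^I=0$ for all $I\in\mathcal I$. In round $t=1,2,\dots$:

1. For $I\in\mathrm{Active}(t)$, set $w_t^I=W(R_{t-1}^I,C_{t-1}^I)$, and form the distribution $p_t^I\propto[w_t^I]_+$.
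2. Play $\mathbf{x}_t=\sum_{I\in\mathrm{Active}(t)}p_t^I\mathbf{x}_t^I$.
3. Set $R_t^I=R_{t-1}^I+r_t^I$ and $C_t^I=C_{t-1}^I+|r_t^I|$, where

$$r_t^I=\begin{cases}f_t(\mathbf{x}_t)-f_t(\mathbf{x}_t^I),& t\in I,\ w_t^I>0,\\ [f_t(\mathbf{x}_t)-f_t(\mathbf{x}_t^I)]_+,& t\in I,\ w_t^I\le0,\\ 0,& t\notin I.\end{cases}\tag{3}$$

If no active weight is positive, as happens in the first round, $p_t$ may be any distribution on $\mathrm{Active}(t)$.

### 3.2 General Regret Bounds

**Assumption 1.** Every $f_t$ is convex on $\mathcal X$ and takes values in $[0,1]$.

Throughout, we use the constant of [1],

$$c=3\ln\frac{2\tau_2\big(3+\ln(1+2\tau_2)\big)}{\tau_1}.$$

**Theorem 1** (Theorem 1 of [1]). Let Assumption 1 hold. For every black-box, every $I\in\mathcal I$ and every $[q,s]\subseteq I$, SAOL-PI satisfies

$$\sum_{t=q}^s\big(f_t(\mathbf{x}_t)-f_t(\mathbf{x}_t^I)\big)\le2\sqrt{c|I|}.\tag{4}$$

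The general strongly adaptive bounds of [1] follow from this theorem. Appendix A describes the two black-boxes and includes the deduction.

**Corollary 1** (Corollaries 1 and 2 of [1]). Let Assumption 1 hold and let $\tau\in[\tau_1,\tau_2]$.

(i) Suppose that $\mathcal X$ is the probability simplex in $\mathbb R^N$ and the losses are linear. Let $\tilde c(h)=3\ln\big(N(3+\ln(1+h))/2\big)$. With modified AdaNormalHedge as the black-box,

$$\mathrm{SAR}(T,\tau)\le4\sqrt{2c\tau}+4\sqrt{2\tau\,\tilde c(2\tau)}.\tag{5}$$

(ii) Suppose that $\mathcal X$ is closed with diameter at most $D$, and that $\|\nabla f_t\|_2\le G$ on $\mathcal X$. With scale-free online gradient descent with parameter $\delta>0$ as the black-box,

$$\mathrm{SAR}(T,\tau)\le4\sqrt{2c\tau}+2\sqrt2\,D\sqrt{\delta+2G^2\tau}.\tag{6}$$

### 3.3 Problem-dependent Regret Bounds

The same proof gives the small-loss form of the meta regret bound.

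**Theorem 2** (Theorem 2 of [1]). In the setting of Theorem 1, let $L=\sum_{t\in I,\,t\le s}f_t(\mathbf{x}_t^I)$. Then

$$\sum_{t=q}^s\big(f_t(\mathbf{x}_t)-f_t(\mathbf{x}_t^I)\big)\le2c+2\sqrt{2cL}.\tag{7}$$

## 4 Theoretical Analysis

### 4.1 Proof of Theorems 1 and 2

We need one lemma, which is proved in Section 4.2. It slightly sharpens Lemma 5 of [1], where the last denominator is $2C+2$.

**Lemma 1.** If $|R|\le C$ and $|r|\le1$, then

$$\Phi(R+r,C+|r|)\le\Phi(R,C)+W(R,C)\,r+\frac{|r|}{3C+2}.\tag{8}$$

Let $B\in\mathcal I$ be the interval of length $n$ that contains $I$, and let $\mathcal J=\{J\in\mathcal I:J\subseteq B\}$. Then $\mathrm{Active}(t)\subseteq\mathcal J$ for all $t\in B$, and

$$|\mathcal J|=1+2+4+\dots+n/m<4\tau_2/\tau_1.$$

Lemma 1 applies to every update, since $|r_t^J|\le1$ and $|R_t^J|\le C_t^J$. We will sum it over $J\in\mathcal J$ and over rounds in $B$.

The linear terms have a nonpositive sum in each round. Inactive intervals contribute zero, and

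$$\sum_{J\in\mathrm{Active}(t)}w_t^Jr_t^J\le\sum_{J\in\mathrm{Active}(t)}[w_t^J]_+\big(f_t(\mathbf{x}_t)-f_t(\mathbf{x}_t^J)\big)\le0.\tag{9}$$

The first inequality holds term by term by (3). The second is Jensen's inequality, and is trivial if no weight is positive.

For the error terms, note that $3C+2\ge2\max(1,y)$ whenever $y\in[C,C+1]$. Each $C_t^J$ increases from $0$ to at most $n$, in steps $|r_t^J|\le1$. Therefore

$$\sum_t\frac{|r_t^J|}{3C_{t-1}^J+2}\le\int_0^n\frac{dy}{2\max(1,y)}=\frac{1+\ln n}2.\tag{10}$$

Every potential indexed by $\mathcal J$ equals $1$ just before $B$ begins. Summing (8) up to any round $k\in B$ thus gives

$$\Phi(R_k^I,C_k^I)\le\sum_{J\in\mathcal J}\Phi(R_k^J,C_k^J)\le|\mathcal J|\,\frac{3+\ln n}2\le e^{c/3}.\tag{11}$$

Hence $|R_k^I|\le\sqrt{cC_k^I}$. This also holds for $k$ before $B$, where both sides vanish. By (3) and the monotonicity of $C_k^I$,

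$$\sum_{t=q}^s\big(f_t(\mathbf{x}_t)-f_t(\mathbf{x}_t^I)\big)\le R_s^I-R_{q-1}^I\le2\sqrt{cC_s^I}.\tag{12}$$

Theorem 1 follows because $C_s^I\le|I|$.

For $t\in I$ we have $r_t^I\ge-f_t(\mathbf{x}_t^I)$, so $|r_t^I|=r_t^I+2[-r_t^I]_+\le r_t^I+2f_t(\mathbf{x}_t^I)$. Summing gives

$$C_s^I\le R_s^I+2L\le\sqrt{cC_s^I}+2L.$$

Solving this quadratic inequality yields $\sqrt{C_s^I}\le\sqrt c+\sqrt{2L}$. Substituting into (12) proves Theorem 2. ∎

### 4.2 Proof of Lemma 1

Write $\Phi=\Phi(R,C)$, $W=W(R,C)$ and

$$M=\tfrac12\big(\Phi(R+1,C+1)+\Phi(R-1,C+1)\big),$$

so that $\Phi(R\pm1,C+1)=M\pm W$.

The potential is jointly convex on its cone, including the origin, because it equals $\sup_{\eta\in\mathbb R}\exp\big((2\eta R-\eta^2C)/3\big)$. Choose $\sigma\in\{-1,1\}$ with $r=\sigma|r|$. The point $(R+r,C+|r|)$ is the convex combination of $(R,C)$ and $(R+\sigma,C+1)$ with weights $1-|r|$ and $|r|$. Hence

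$$\Phi(R+r,C+|r|)\le(1-|r|)\Phi+|r|(M+\sigma W)=\Phi+Wr+|r|(M-\Phi).\tag{13}$$

To bound $M$, let $\varepsilon=1/(3C+3)$. Since $1-3\varepsilon=C/(C+1)$, we have $e^{\varepsilon R^2}=\Phi^{1-3\varepsilon}$, also when $R=C=0$. Expanding $(R\pm1)^2$ and using $\cosh z\le e^{z^2/2}$, we get

$$M=e^{\varepsilon+\varepsilon R^2}\cosh(2\varepsilon R)\le e^{\varepsilon+(1+2\varepsilon)\varepsilon R^2}=e^{\varepsilon}\,\Phi^{(1+2\varepsilon)(1-3\varepsilon)}\le e^{\varepsilon}\,\Phi^{1-\varepsilon}.\tag{14}$$

The last step uses $\Phi\ge1$ and $(1+2\varepsilon)(1-3\varepsilon)=1-\varepsilon-6\varepsilon^2$. Now $e^{-\varepsilon}\ge1-\varepsilon$ and Bernoulli's inequality $\Phi^{1-\varepsilon}\le(1-\varepsilon)\Phi+\varepsilon$ give

$$M\le\frac{(1-\varepsilon)\Phi+\varepsilon}{1-\varepsilon}=\Phi+\frac1{3C+2}.\tag{15}$$

Substituting (15) into (13) proves the lemma. ∎

**Remark.** The proof also covers the original AdaNormalHedge potential $\Phi_+(R,C)=\Phi([R]_+,C)$ of [6], with $W_+$ and $M_+$ defined from $\Phi_+$ in the same way. Convexity follows by restricting the supremum to $\eta\ge0$. Since $[R\pm1]_+\le|[R]_+\pm1|$, we have $M_+(R,C)\le M([R]_+,C)$. Applying (15) at $([R]_+,C)$ then gives Lemma 1 for $\Phi_+$ and $W_+$.

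## 5 Conclusions

We have proved both meta regret bounds of SAOL-PI with their original constants. The simplification comes from the inequality $M\le e^\varepsilon\Phi^{1-\varepsilon}$, which replaces the Taylor expansions and coefficient recursions of the earlier analysis. The same calculation gives the one-step inequality for AdaNormalHedge itself.

## Appendix A Proof of Corollary 1

This deduction follows [1] and is not needed for Theorems 1 and 2.

Let $h=2^{\lceil\log_2\tau\rceil}$, so that $m\le h\le n$ and $\tau\le h<2\tau$. An interval of length $\tau$ splits into at most two pieces, each contained in some $I\in\mathcal I$ of length $h$. By Theorem 1, the meta regret on each piece is at most $2\sqrt{2c\tau}$. It remains to bound the regret of the black-box on a piece $[q,s]\subseteq I$.

(i) Modified AdaNormalHedge runs steps 1–3 of Algorithm 1 during $I$, with the $N$ vertices of the simplex as always-active proposals. The argument (9)–(12) applies with $N$ in place of $|\mathcal J|$ and $h$ in place of $n$. It bounds the total potential by $N(3+\ln h)/2\le e^{\tilde c(h)/3}$.

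The regret on $[q,s]$ against each vertex is therefore at most $2\sqrt{h\,\tilde c(h)}$. By linearity, the same bound holds against every $\mathbf{x}\in\mathcal X$. Adding the bounds for the two pieces gives (5).

(ii) Let $\mathbf g_t=\nabla f_t(\mathbf{x}_t^I)$, $S_t=\delta+\sum_{k\in I,\,k\le t}\|\mathbf g_k\|_2^2$ and $\eta_t=D/\sqrt{2S_t}$. Scale-free online gradient descent [13] takes $\mathbf{x}_{t+1}^I$ to be the Euclidean projection of $\mathbf{x}_t^I-\eta_t\mathbf g_t$ onto $\mathcal X$. For every $\mathbf{x}\in\mathcal X$, convexity of $f_t$ and nonexpansiveness of the projection give

$$f_t(\mathbf{x}_t^I)-f_t(\mathbf{x})\le\frac{\|\mathbf{x}_t^I-\mathbf{x}\|_2^2-\|\mathbf{x}_{t+1}^I-\mathbf{x}\|_2^2}{2\eta_t}+\frac{\eta_t}2\|\mathbf g_t\|_2^2.$$

Sum this over $[q,s]$. Since $\eta_t$ is nonincreasing, the first terms total at most $D^2/(2\eta_s)=D\sqrt{S_s/2}$. Since $\|\mathbf g_t\|_2^2/\sqrt{S_t}\le2(\sqrt{S_t}-\sqrt{S_{t-1}})$, the second terms also total at most $D\sqrt{S_s/2}$.

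The regret on the piece is thus at most $\sqrt2\,D\sqrt{\delta+G^2h}$. Adding the bounds for the two pieces gives (6). ∎
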